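\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Wall}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributed Optimization for Client-Server Architecture\\ with Minimum Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In client-server learning, clients evaluate gradients at states that the parameter servers hold in the clear. Random gradient weights and secure aggregation can hide the gradients, but they do not hide the states. We determine how much the states must reveal about the objective beyond its minimizer. Consider a convex objective on a ball of radius $R$ in $\RR^D$ whose gradient is bounded by $L$ and is $N$-Lipschitz. In high dimension, the least possible leakage at accuracy $\epsilon$ is
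\[
\Theta\Big(D\cdot\min\big\{(LR/\epsilon)^{2/3},\,(NR^2/\epsilon)^{1/3}\big\}\Big)
\]
bits. The lower bound holds for every randomized protocol with subexponentially many gradient evaluations, even if all gradients and all computation are perfectly hidden. The matching algorithm runs an accelerated method behind a slowly changing mask, and uses positive and negative gradient weights to cancel the effect of the mask. It leaks polynomially less than the bounds given by quantized gradient methods. It uses quasi-polynomially many gradients when all states are public, and polynomially many when the states are divided among logarithmically many non-colluding servers.
\end{abstract}

\section{Introduction}

Suppose that $C$ clients hold private convex functions $f_1,\ldots,f_C$ on $\RR^D$, and that $S$ parameter servers are to solve
\begin{equation}
\min_{x\in\X} f(x),\qquad f(x)=\sum_{h=1}^C f_h(x).
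\end{equation}
Gade and Vaidya \cite{GV16} proposed that clients multiply their gradients by random, possibly negative, weights and spread them over the servers. They proved that the servers still reach an optimum. They argued informally that the weights protect the clients, and left a quantitative analysis open. Later schemes add stronger obfuscation \cite{GV18}, or reveal only the sum of the gradients \cite{Bon17}.

All of these schemes leave one thing exposed: a server knows the state at which gradients are evaluated for it. The states depend on past gradients, and gradients can disclose training data \cite{ZLH19}. The usual goal in secure computation is to reveal nothing beyond the exact answer \cite{FIM06}, which here is the minimizer $x^*$. In one dimension bisection achieves this, since its queries can be reconstructed from the point it finds (cf.\ \cite{AMP04}). We ask how close any protocol can come to this goal in high dimension.

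We measure leakage by the mutual information between the objectives and the server states, conditioned on $x^*$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\min\big\{(LR/\epsilon)^{2/3},\,(NR^2/\epsilon)^{1/3}\big\},
\end{equation}
where $L$ bounds the gradient of $f$, $N$ is the Lipschitz constant of the gradient, $R$ is the radius of $\X$ and $\epsilon$ is the accuracy. Our main result (Theorem~\ref{th:main}) is that \emph{the minimum leakage in high dimension is $\Theta(D\Gamma)$}, with no logarithmic gap. Thus no choice of weights, noise, decoy queries or encryption of gradients makes the states as private as the final model. For Lipschitz objectives, the states must reveal order $\epsilon^{-2/3}$ bits per coordinate beyond $x^*$, while the model is described by $O(\log(1/\epsilon))$ bits per coordinate. On the other hand, this is only the cube root of the number of iterations that such problems require.

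The closest earlier work limits the information that flows from the gradients to the optimizer. Duchi, Jordan and Wainwright \cite{DJW14} give sharp rates when each stochastic gradient passes through a channel of bounded mutual information. Related bounds hold for compressed gradients \cite{MT20} and information-limited oracles \cite{MN25}. For Lipschitz objectives the information needed in these models scales as $\epsilon^{-2}$. These lower bounds do not apply when gradients can be combined in secret. The best upper bounds we know for our question come from counting the bits of quantized methods. Up to logarithms, they are $D(LR/\epsilon)^2$ for gradient descent, $D(NR^2/\epsilon)^{1/2}$ with acceleration, and $D^2$ for cutting planes \cite{TL87}. Elkordy \textit{et al.} \cite{Elk22} bound from above the leakage of one particular algorithm under secure aggregation. Learner-private optimization \cite{THL20,XXY21} also has public queries and hidden answers, but there the secret is the minimizer itself.

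Our proofs use several known ideas. The hard instance combines Nemirovski's function \cite{Nem94}, hidden random directions \cite{WS16}, local smoothing \cite{GN15}, and a wall function in the spirit of Bubeck \textit{et al.} \cite{BJL19}. The new point is that every piece of the function carries a different multiple of the wall. This forces a \emph{constant} correlation between each hidden direction and some query, once the earlier directions are projected out. The algorithm starts from Nesterov's method \cite{Nes83,AO17} on a Gaussian smoothing of $f$ \cite{DBW12}. It borrows extrapolation from masked inputs \cite{BF90,CS94}, reweighting of Gaussian samples \cite{BJL19}, and randomly shifted rounding \cite{SZ99}. Noise that is correlated over time has been used for differential privacy \cite{KMS21}. The exponent $2/3$ also occurs in acceleration with a ball optimization oracle \cite{BJL19,CJJ20}.

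\subsection{Organization}
Section~\ref{sec:problem} defines protocols and their leakage. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:conv} proves that it is accurate. Section~\ref{sec:privacy} bounds its leakage and proves the matching lower bound. Section~\ref{sec:disc} discusses the scope of the results.

\section{Problem Formulation and Assumptions}\label{sec:problem}

An \emph{instance} is a tuple $\mathbf f=(f_1,\ldots,f_C)$ that satisfies the following assumptions. The set $\X$ and the constants are public.

\begin{assumption}[Objective Functions]
Each $f_h:\RR^D\to\RR$ is convex and differentiable.
\end{assumption}

\begin{assumption}[Decision Set]
The set $\X$ is nonempty, closed and convex, and lies in the ball of radius $R$ about the origin.
\end{assumption}

\begin{assumption}[Gradient Bounds]\label{as:grad}
On $\RR^D$, the gradient $\nabla f$ has norm at most $L$ and is $N$-Lipschitz. The value $N=\infty$ is allowed.
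\end{assumption}

In \cite{GV16} the gradient bounds are imposed only on $\X$. We impose them everywhere because our algorithm evaluates gradients outside $\X$. This only strengthens the lower bound.

A \emph{protocol} makes at most $T$ queries and then outputs a point $\hat x\in\X$.

\begin{assumption}[Open States]\label{as:open}
Query $t$ consists of a server $J_t$ and a state $q_t\in\RR^D$ that is known to this server. Its answer is the list of values $f_h(q_t)$ and gradients $\nabla f_h(q_t)$. The protocol has no other access to the objectives.
\end{assumption}

\begin{assumption}[Sealed Computation]\label{as:sealed}
Each query, and the output, is an arbitrary measurable function of the earlier answers and a random seed. The servers do not see the answers, the seed or any intermediate result.
\end{assumption}

Assumption~\ref{as:sealed} idealizes secure multiparty computation \cite{BGW88} or trusted hardware. The algorithm of \cite{GV16} is a protocol in this sense, for any weights and topologies. So is any gradient method with added noise or secure aggregation whose gradients are taken at server states. In those schemes the servers see more than the states, which can only increase the leakage.

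The \emph{view} $Y_J$ of server $J$ is the list of pairs $(t,q_t)$ with $J_t=J$. The joint view is $Y=(Y_1,\ldots,Y_S)$. The output is not counted as part of a view. Let $f^*=\min_\X f$, and let $x^*$ be the minimizer of least norm. A protocol is \emph{$\epsilon$-accurate} if, on every instance, $f(\hat x)\le f^*+\epsilon$ with probability at least $2/3$.

\begin{problem}[Minimum Leakage]\label{prob}
Determine
\[
\mathcal L(\epsilon,T)=\inf_{\text{protocols}}\ \sup_{\text{priors}}\ I(\mathbf f;Y\mid x^*),
\]
where the infimum is over $\epsilon$-accurate protocols with at most $T$ queries, and the supremum is over distributions of the instance.
\end{problem}

\subsection{Notation}
Norms are Euclidean norms and operator norms, and $\mathcal P_\X$ is the projection onto $\X$. Logarithms are natural, and $\KL$ is the Kullback--Leibler divergence. The symbols $O,\Omega,\Theta$ hide absolute constants only. For $s>0$ the smoothed objective is
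\[
f^{(s)}(x)=\EE f\big(x+sZ/\sqrt D\big),\qquad Z\sim\mathcal N(0,I_D).
\]
We assume $\Gamma\ge1$, which implies $LR/\epsilon\ge1$. For a failure probability $\delta\in(0,1/3]$ we put $\Lambda=DLR/(\epsilon\delta)$.

\section{Masked Accelerated Descent Algorithm}\label{sec:alg}

The algorithm keeps its iterate sealed and opens only noisy copies of it. Noise of length $\sigma=\max\{\epsilon/L,\sqrt{\epsilon/N}\}$ changes the expected objective by at most $\epsilon$. We let this noise drift, so that it is renewed about $m$ times during the run. Each renewal leaks $O(D)$, provided that the unpredictable motion of the iterate in that period is $O(\sigma)$. We use a method for which this motion is about $Rm^{-3/2}$. Equating the two lengths gives $m=(R/\sigma)^{2/3}=\Gamma$.

Let $m=\lceil8\Gamma\rceil$. Rescale $x$ and $f$ so that $R=1$ and $\epsilon=20m^{-3}$. This changes neither $\Gamma$ nor $\Lambda$. Since $8^{3/2}>20$, Eq.~\eqref{eq:Gamma} gives
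\begin{equation}\label{eq:norm}
L\le m^{-3/2}\quad\text{or}\quad N\le1.
\end{equation}
Define
\[
\ell=\max\{1,Lm^{3/2}\},\qquad \beta=\ell\sqrt D+\ell^2,\qquad n=\lceil9m\beta\rceil,\qquad K=mn.
\]
Iterations are numbered $k=n,\ldots,K$. The smoothing radii, the step sizes and two tolerances are
\[
s_k=\frac{n}{k\sqrt m},\qquad \alpha_k=\frac{9k(k+1)}{n^2(k+2)},\qquad \eta=\frac1{4m^3},\qquad \nu=\frac{\delta\eta}{KD}.
\]
The constraint is handled by the known penalty $\psi(x)=\frac{\ell^2}2\dist(x,\X)^2$.

\subsubsection*{Accelerated Descent}
The sealed state is $X_k=(x_k,u_k)\in\RR^{2D}$, where $u_k$ is a momentum. It starts from
\begin{equation}\label{eq:init}
x_n\in\operatorname*{argmin}_{x\in\X}\ip{\nabla f(0)}{x},\qquad u_n=0.
\end{equation}
Given an estimate $g_k$ of $\nabla(f^{(s_k)}+\psi)(x_k)$, we set $w_k=-\alpha_kg_k$ and
\begin{equation}\label{eq:update}
u_{k+1}=\frac{k-1}{k+3}\,u_k+\frac{k+2-3n}{k+3}\,w_k,\qquad x_{k+1}=x_k+w_k+\frac{u_{k+1}}n.
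\end{equation}
This is an accelerated method in which each gradient step contributes only a fraction of order $1/n$ to the velocity $u_k/n$. We will show that it obeys the \emph{movement budget}
\begin{equation}\label{eq:budget}
n\sum_k\|w_k\|^2/s_k^2\le1440\,m.
\end{equation}

\subsubsection*{Masking}
The mask $\Xi_k\in\RR^{2D}$ is the sealed Gaussian process
\begin{equation}\label{eq:mask}
\Xi_{k+1}=\sqrt{1-1/n}\;\Xi_k+\zeta_k/\sqrt n,
\end{equation}
where $\Xi_n$ and the $\zeta_k$ are independent standard Gaussian vectors. Every $\Xi_k$ is standard Gaussian. We write $\xi_k$ for its first $D$ coordinates. The other coordinates are needed only in the analysis.

\subsubsection*{Signed Gradient Weights}
Gradients taken around a masked point are biased by the mask. We remove the bias by extrapolating the strength of the mask to zero. Given $\rho\in(0,1/4]$ and $\omega\in(0,1/2]$, let
\[
p=\Big\lceil\frac{\log(2L/\nu)}{\log(1/(2\rho))}\Big\rceil,\qquad M=\big\lceil16(2e/\omega)^{2p}L^2/\nu^2\big\rceil.
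\]
For $j=0,\ldots,p$, define
\begin{equation}\label{eq:weights}
\rho_j=\rho\Big(1-\frac{j\omega}p\Big),\qquad W_j=\prod_{i\ne j}\frac{\rho_i}{\rho_i-\rho_j}.
\end{equation}
The $W_j$ are the Lagrange weights for evaluation at zero. They alternate in sign and sum to one, so they satisfy the symmetric learning condition of \cite{GV16}. The algorithm has two modes. In both, the vectors $Z$ are fresh standard Gaussian vectors.

In the \emph{split mode}, $\rho=1/4$ and $\omega=1/2$, and $p+1$ servers are used. Server $j$ holds the $M$ states that appear with index $j$ in
\begin{equation}\label{eq:split}
\tilde g_k=\frac1M\sum_{l=1}^M\sum_{j=0}^pW_j\,\nabla f\Big(x_k+\frac{s_k\,y_{j,l}}{\sqrt D}\Big),\qquad y_{j,l}=\rho_j\xi_k+\sqrt{1-\rho_j^2}\,Z_{j,l}.
\end{equation}
Servers that pool these states could estimate $x_k$ accurately.

The \emph{public mode} avoids this by using a single mask strength $\rho$, with $\omega=1/(2\sqrt D)$. Let $\pi_t$ be the joint density of $(\xi,\,t\xi+\sqrt{1-t^2}Z)$ for independent standard Gaussian $\xi,Z\in\RR^D$. The estimate is
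\begin{equation}\label{eq:public}
\tilde g_k=\frac1M\sum_{l=1}^M\Big(\sum_{j=0}^pW_j\frac{\pi_{\rho_j}(\xi_k,y_l)}{\pi_\rho(\xi_k,y_l)}\Big)\nabla f\Big(x_k+\frac{s_k\,y_l}{\sqrt D}\Big),\qquad y_l=\rho\xi_k+\sqrt{1-\rho^2}\,Z_l.
\end{equation}
Here the gradient weights are random, signed and secret.

\subsubsection*{Rounding}
The extrapolation needs $x_k$ to be independent of $\xi_k$. But $x_k$ is computed from earlier masks, which are correlated with $\xi_k$. Rounding removes this dependence except on an event of small probability. Let $[\,\cdot\,]_k$ denote rounding to the nearest point of the grid $(\eta/\sqrt D)(\mathbb Z^D+\theta_k)$. The shifts $\theta_k$ are independent and uniform on $[0,1)^D$.

\begin{algorithm}[ht]
\caption{Masked Accelerated Descent}\label{alg}
\begin{algorithmic}[1]
\State Query the origin, initialize $X_n$ by Eq.~\eqref{eq:init}, and draw $\Xi_n$
\For{$k=n$ to $K$}
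\State Query the states in Eq.~\eqref{eq:split} or Eq.~\eqref{eq:public}, and form $\tilde g_k$
\State $g_k=[\tilde g_k]_k+\nabla\psi(x_k)$ and $w_k=-\alpha_kg_k$
\State If $w_n,\ldots,w_k$ violate Eq.~\eqref{eq:budget}, reset $w_k=0$ \Comment{Guard}
\State Compute $X_{k+1}$ by Eq.~\eqref{eq:update} and $\Xi_{k+1}$ by Eq.~\eqref{eq:mask}
\EndFor
\State Output $\hat x=\mathcal P_\X(x_K+w_K)$
\end{algorithmic}
\end{algorithm}

\section{Convergence Results}\label{sec:conv}

We use two standard facts. The first concerns Gaussian smoothing \cite{DBW12}, and the second is Mehler's formula \cite{Jan97}.

\begin{lemma}\label{lem:known}
(a) The function $f^{(s)}$ is convex and is nondecreasing in $s$. It satisfies $f\le f^{(s)}\le f+\min\{Ls,Ns^2/2\}$. Its gradient equals $\EE\nabla f(x+sZ/\sqrt D)$ and is $(L\sqrt D/s)$-Lipschitz.

(b) Let $G:\RR^D\to\RR^D$ be square integrable for the standard Gaussian measure. Let $G=\sum_{i\ge0}G_i$ be its orthogonal expansion by Hermite degree, so that $G_0=\EE G$. For $0\le t\le1$, the function $\mathcal T_tG(\xi)=\EE_ZG(t\xi+\sqrt{1-t^2}Z)$ equals $\sum_it^iG_i(\xi)$ in $L^2$.
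\end{lemma}

We first show that the signed weights recover the smoothed gradient at the sealed point.

\begin{lemma}\label{lem:blind}
Let $\tilde g$ be given by Eq.~\eqref{eq:split} or Eq.~\eqref{eq:public}, with $x_k$ replaced by a fixed point $x$. Then
\[
\EE\|\tilde g-\nabla f^{(s_k)}(x)\|^2\le\nu^2.
\]
\end{lemma}

\begin{proof}
Put $G(y)=\nabla f(x+s_ky/\sqrt D)$. Then $\|G\|\le L$ and $G_0=\nabla f^{(s_k)}(x)$. All the densities $\pi_t$ have the same first marginal, so $\pi_{\rho_j}/\pi_\rho$ is also the ratio of the conditional densities given $\xi_k$. Hence, in both modes,
\[
\bar g:=\EE[\tilde g\mid\xi_k]=\sum_jW_j\mathcal T_{\rho_j}G(\xi_k)=\sum_{i\ge0}c_iG_i(\xi_k),\qquad c_i=\sum_jW_j\rho_j^i.
\]
Lagrange interpolation is exact up to degree $p$, so $c_0=1$ and $c_1=\cdots=c_p=0$. For $i>p$, the interpolation remainder of $t\mapsto t^i$ on $[0,\rho]$ gives
\[
|c_i|\le\binom i{p+1}\rho^{i-p-1}\prod_j\rho_j\le(2\rho)^i\le(2\rho)^p.
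\]
By orthogonality, $(\EE\|\bar g-G_0\|^2)^{1/2}\le(2\rho)^pL\le\nu/2$.

It remains to bound the sampling error. From Eq.~\eqref{eq:weights},
\[
\sum_j|W_j|\le\sum_j\frac{(p/\omega)^p}{j!\,(p-j)!}=\frac{(2p/\omega)^p}{p!}\le(2e/\omega)^p.
\]
For the public mode we also need the second moment of $\pi_{\rho_j}/\pi_\rho$. Under $\pi_t$, the $2D$ coordinates of $(\xi\pm y)/\sqrt2$ are independent centered Gaussians with variances $1\pm t$. The density ratio of $\mathcal N(0,1+a)$ to $\mathcal N(0,1)$ has second moment $(1-a^2)^{-1/2}$ under $\mathcal N(0,1)$. In each coordinate we have $|a|\le\rho\omega/(1-\rho)\le1/(6\sqrt D)$. Therefore
\[
\EE(\pi_{\rho_j}/\pi_\rho)^2\le\big(1-\tfrac1{36D}\big)^{-D}\le4.
\]
In both modes, $\tilde g$ is an average of $M$ terms that are independent and identically distributed given $\xi_k$. Each term has root mean square norm at most $2L(2e/\omega)^p$. Hence
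\[
(\EE\|\tilde g-\bar g\|^2)^{1/2}\le2L(2e/\omega)^p/\sqrt M\le\nu/2.
\]
The triangle inequality completes the proof.
\end{proof}

The next lemma gives the accuracy and the movement budget together.

\begin{lemma}\label{lem:descent}
Run Eqs.~\eqref{eq:init} and \eqref{eq:update} with $w_k=-\alpha_kg_k$, where $\|g_k-\nabla(f^{(s_k)}+\psi)(x_k)\|\le\eta$ for all $k$. Then $f(\mathcal P_\X(x_K+w_K))\le f^*+\epsilon$, and Eq.~\eqref{eq:budget} holds.
\end{lemma}

\begin{proof}
Let $\phi_k=f^{(s_k)}+\psi-f^*+\frac12m^{-3}$ for $k\ge n$, and let $\phi_{n-1}=\phi_n$. We have $s_k\ge m^{-3/2}$. By Lemma~\ref{lem:known}(a), $\phi_k$ is convex with a $\beta$-Lipschitz gradient, and $\phi_k\le\phi_{k-1}$. Together with Eq.~\eqref{eq:norm}, the same lemma gives $f^{(s_k)}\le f+s_k^2$. Also $L\,\dist(x,\X)\le\psi(x)+\frac12m^{-3}$. It follows that
\begin{equation}\label{eq:phi}
\phi_k(x)\ge f(\mathcal P_\X x)-f^*\ge0\quad\text{for all }x,\qquad \phi_k(x^*)\le\tfrac32s_k^2.
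\end{equation}

Define
\[
A_k=\frac{k(k+1)(k+2)}{n^3},\qquad a_k=A_k-A_{k-1}=\frac{3k(k+1)}{n^3}.
\]
Let $x_k^+=x_k+w_k$ and $x_{n-1}^+=x_n$, so that $x_k=x_{k-1}^++u_k/n$. Put $z_k=x_{k-1}^++\frac{k+2}{3n}u_k$. Substitution in Eq.~\eqref{eq:update} gives
\begin{equation}\label{eq:ident}
A_kx_k=A_{k-1}x_{k-1}^++a_kz_k,\qquad z_{k+1}=z_k-a_kg_k,\qquad A_k\alpha_k=na_k^2.
\end{equation}

Since $\alpha_k\le9m/n\le1/\beta$, smoothness yields
\begin{equation}\label{eq:smooth}
\phi_k(x_k^+)\le\phi_k(x_k)-\frac{\alpha_k}2\|g_k\|^2+\alpha_k\eta\|g_k\|\le\phi_k(x_k)-\frac{\alpha_k}4\|g_k\|^2+\alpha_k\eta^2.
\end{equation}
Convexity and Eq.~\eqref{eq:ident} yield
\begin{align}
A_k\phi_k(x_k)&\le A_{k-1}\phi_k(x_{k-1}^+)+a_k\phi_k(x^*)+a_k\ip{\nabla\phi_k(x_k)}{z_k-x^*}\nonumber\\
&\le A_{k-1}\phi_{k-1}(x_{k-1}^+)+\tfrac32a_ks_k^2+a_k\eta\|z_k-x^*\|\nonumber\\
&\qquad+\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2+\tfrac12a_k^2\|g_k\|^2.\label{eq:convex}
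\end{align}
Consider the potential
\[
\Psi_k=A_k\phi_k(x_k^+)+\frac12\|z_{k+1}-x^*\|^2+\frac n8\sum_{j=n}^ka_j^2\|g_j\|^2.
\]
Its terms are nonnegative, so $\|z_k-x^*\|\le1+\Psi_{k-1}$. Multiply Eq.~\eqref{eq:smooth} by $A_k$, add Eq.~\eqref{eq:convex}, and use $n/4-1/2\ge n/8$. We obtain
\begin{equation}\label{eq:pot}
\Psi_k\le(1+a_k\eta)\Psi_{k-1}+\tfrac32a_ks_k^2+na_k^2\eta^2+a_k\eta.
\end{equation}
We have $a_ks_k^2\le4/K$, $na_k\le4m^2$ and $\sum_ka_k\le A_K\le2m^3$. The last three terms of Eq.~\eqref{eq:pot} therefore sum over $k$ to at most $6$, $1/2$ and $1/2$ respectively.

By Eq.~\eqref{eq:init}, $f(x_n)\le f(0)+\ip{\nabla f(0)}{x^*}+N/2\le f^*+N/2$. Also $f(x_n)\le f^*+2L$. By Eq.~\eqref{eq:norm}, $f(x_n)\le f^*+1/2$. Hence $\phi_n(x_n)\le1$. Since $A_{n-1}\le1$ and $z_n=x_n\in\X$, we get $\Psi_{n-1}\le3$. Unrolling Eq.~\eqref{eq:pot} gives
\[
\Psi_K\le e^{1/2}(3+6+1)\le20.
\]
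As $A_K\ge m^3$, Eq.~\eqref{eq:phi} shows that the error is at most $20m^{-3}=\epsilon$. Finally, $\alpha_k=\frac{3n}{k+2}a_k\le3\sqrt m\,s_ka_k$, so
\[
n\sum_k\|w_k\|^2/s_k^2\le9m\cdot n\sum_ka_k^2\|g_k\|^2\le72m\Psi_K\le1440\,m.\qedhere
\]
\end{proof}

\begin{theorem}[Accuracy]\label{th:acc}
On every instance, Algorithm~\ref{alg} satisfies $f(\hat x)\le f^*+\epsilon$ with probability at least $1-\delta$. The split mode uses $O(\log\Lambda)$ servers and $\Lambda^{O(1)}$ queries. The public mode uses $\Lambda^{O(1+\log(2D)/\log(1/\rho))}$ queries.
\end{theorem}

\begin{proof}
Define an ideal run $(x_k^\circ)$ that uses the same shifts, has no guard, and takes
\[
g_k^\circ=[\nabla f^{(s_k)}(x_k^\circ)]_k+\nabla\psi(x_k^\circ).
\]
Rounding moves a vector by at most $\eta$. By Lemma~\ref{lem:descent}, the ideal run has error at most $\epsilon$ and obeys the budget.

The point $x_k^\circ$ depends only on $f$ and $\theta_n,\ldots,\theta_{k-1}$. Let $\tilde g_k^\circ$ be the estimate formed at $x_k^\circ$ with the mask and the Gaussian samples of iteration $k$. Lemma~\ref{lem:blind} applies to it conditionally on these shifts. A uniformly shifted grid of spacing $\Delta$ rounds two reals $a,b$ differently with probability at most $|a-b|/\Delta$. Since $\theta_k$ is independent of $(x_k^\circ,\tilde g_k^\circ)$,
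\[
\Pr\big([\tilde g_k^\circ]_k\ne[\nabla f^{(s_k)}(x_k^\circ)]_k\big)\le\frac{\sqrt D}\eta\,\EE\|\tilde g_k^\circ-\nabla f^{(s_k)}(x_k^\circ)\|_1\le\frac{D\nu}\eta=\frac\delta K.
\]
With probability at least $1-\delta$, none of these events occurs. In that case induction on $k$ shows that the guard is never used and that the real run equals the ideal run.

The algorithm makes at most $1+K(p+1)M$ queries. Both $m$ and $\ell$ are $O(LR/\epsilon)$, so $K$ and $L/\nu$ are $\Lambda^{O(1)}$. Thus $p\le1+O(\log\Lambda/\log(1/\rho))$. The factor $(2e/\omega)^{2p}$ in $M$ is $(4e)^{2p}$ in the split mode and $(4e\sqrt D)^{2p}$ in the public mode. This gives the stated counts.
\end{proof}

\section{Privacy}\label{sec:privacy}

We need the following known facts. Parts (a) and (b) can be found in \cite{PW25}, and part (c) in \cite{Bal97}.

\begin{lemma}\label{lem:info}
(a) Let $\mathsf P_{\mathbf f}$ be the law of a view $Y$ on instance $\mathbf f$. For every prior and every distribution $\mathsf Q$, we have $I(\mathbf f;Y)\le\sup_{\mathbf f}\KL(\mathsf P_{\mathbf f}\|\mathsf Q)$.

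(b) For every bounded measurable $\varphi$, we have $\KL(\mathsf P\|\mathsf Q)\ge\EE_{\mathsf P}\varphi-\log\EE_{\mathsf Q}e^\varphi$.

(c) Let $v$ be uniform on the unit sphere of a subspace of dimension at least $D/2$, and let $\|u\|\le1$. Then $\Pr(\ip uv\ge t)\le e^{-Dt^2/4}$ for $0<t<1$.
\end{lemma}

\subsection{Leakage of Masked Accelerated Descent}

\begin{theorem}[Upper Bound]\label{th:upper}
For every prior, the public mode of Algorithm~\ref{alg} satisfies
\[
I(\mathbf f;Y\mid x^*)\le I(\mathbf f;Y)=O(D\Gamma/\rho^2).
\]
The split mode satisfies $I(\mathbf f;Y_J\mid x^*)\le I(\mathbf f;Y_J)=O(D\Gamma)$ for each server $J$.
\end{theorem}

\begin{proof}
Conditioning on $x^*$ cannot increase the information, because $x^*$ is a function of $\mathbf f$.

Consider the public mode on a fixed instance. Let
\[
\kappa_k=\rho s_k/\sqrt D,\qquad U_k=X_k+\kappa_k\Xi_k.
\]
The states of iteration $k$ are functions of $U_k$ and the samples $Z_l$ of that iteration. We may therefore replace the view by the sequence of all $U_k$ and all samples.

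Write Eq.~\eqref{eq:update} as $X_{k+1}=B_kX_k+E_k$, where
\[
B_k=\begin{pmatrix}1&\frac{k-1}{n(k+3)}\\[2pt]0&\frac{k-1}{k+3}\end{pmatrix}\otimes I_D.
\]
Since $k\ge n$, we have $\|B_k-I\|\le5/n$ and $\|E_k\|\le3\|w_k\|$. By Eq.~\eqref{eq:mask},
\[
U_{k+1}=B_kU_k+\mu_k+\frac{\kappa_{k+1}}{\sqrt n}\zeta_k,\qquad \mu_k=E_k+\big(\kappa_{k+1}\sqrt{1-1/n}\,I-\kappa_kB_k\big)\Xi_k.
\]
Both $\kappa_{k+1}/\kappa_k$ and $\sqrt{1-1/n}$ lie in $[1-1/n,1]$. The matrix in $\mu_k$ thus has norm at most $7\kappa_k/n$. As $\EE\|\Xi_k\|^2=2D$,
\begin{equation}\label{eq:drift}
\EE\|\mu_k\|^2\le18\,\EE\|w_k\|^2+196\,D\kappa_k^2/n^2.
\end{equation}

We define a reference law $\mathsf Q$ that does not depend on the instance. Under $\mathsf Q$, the vector $U_n$ is $\mathcal N(0,\kappa_n^2I)$, the vector $U_{k+1}$ given the past is $\mathcal N(B_kU_k,\kappa_{k+1}^2I/n)$, and the samples are independent standard Gaussian vectors.

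In the algorithm, the samples are also standard Gaussian given the past, so they add nothing to the divergence. Given all variables generated before $\zeta_k$, sealed or not, $U_{k+1}$ is Gaussian. It has the same covariance as under $\mathsf Q$, and its mean is shifted by $\mu_k$. By convexity of $\KL$, averaging over the sealed variables can only decrease the divergence. The chain rule now gives
\begin{align*}
\KL(\mathsf P_{\mathbf f}\|\mathsf Q)&\le\frac{\|x_n\|^2}{2\kappa_n^2}+\sum_{k=n}^{K-1}\frac{n\,\EE\|\mu_k\|^2}{2\kappa_{k+1}^2}\\
&\le\frac{Dm}{2\rho^2}+\frac{18D}{\rho^2}\,\EE\Big[n\sum_k\frac{\|w_k\|^2}{s_k^2}\Big]+196\,Dm.
\end{align*}
The second line uses Eq.~\eqref{eq:drift} and $2\kappa_{k+1}^2\ge\kappa_k^2$. The guard enforces Eq.~\eqref{eq:budget} on every execution, so the bound is $O(Dm/\rho^2)$. Lemma~\ref{lem:info}(a) gives the claim.

For server $j$ in the split mode, the same argument applies with $\rho$ replaced by $\rho_j\ge1/8$ and with the samples $Z_{j,l}$.
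\end{proof}

\subsection{Leakage of an Arbitrary Protocol}

In this subsection $\X$ is the whole ball, and we rescale so that $R=1$. Fix an integer $r\ge1$ such that
\begin{equation}\label{eq:regime}
r\le\Gamma/64,\qquad D\ge c_0\,r^4\log(2rT),
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Put
\[
d=2r+2,\qquad \gamma=\frac1{88\,d^{3/2}},\qquad \tau=\frac1{88\,d^2},\qquad H(z)=\sqrt{\gamma^2+\|z\|^2}.
\]
Let $V=(v_1,\ldots,v_d)$ be a uniformly random orthonormal frame in $\RR^D$. Let $\Pi_i$ be the projection onto the orthogonal complement of $v_1,\ldots,v_i$, with $\Pi_0=I$. For $1\le i\le d$, define
\begin{align}
\Wall_i(x)&=\min_{a\in\RR^i}\Big\{H\Big(x-\sum_{l\le i}a_lv_l\Big)+\tau\|a\|_1\Big\},\label{eq:wall}\\
F_i(x)&=\frac1d\max_{l\le i}\big\{22(d-l)\Wall_i(x)-\ip{v_l}x\big\},\label{eq:F}\\
\Phi_i(x)&=\min_y\Big\{F_i(y)+\frac{11}\gamma\|y-x\|^2\Big\}.\label{eq:Phi}
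\end{align}
These functions depend only on $v_1,\ldots,v_i$. The hard instance is
\begin{equation}\label{eq:hard}
f=2\epsilon d^{3/2}\,\Phi_d,\qquad f_h=f/C.
\end{equation}
The proof is the same if a single client holds all of $f$.

The wall $\Wall_i$ is convex and $1$-Lipschitz, and
\begin{equation}\label{eq:walllow}
\Wall_i(x)\ge\max\{\gamma,\|\Pi_ix\|\}.
\end{equation}
Hence $F_i$ is convex and $22$-Lipschitz. Let $y_i(x)$ be the minimizer in Eq.~\eqref{eq:Phi}. By standard properties of the Moreau envelope \cite{BC11}, $\Phi_i$ is convex with gradient $\frac{22}\gamma(x-y_i(x))$. This gradient has norm at most $22$ and is $(22/\gamma)$-Lipschitz. In particular,
\begin{equation}\label{eq:prox}
\|x-y_i(x)\|\le\gamma,\qquad F_i(y_i(x))\le\Phi_i(x)\le F_i(x).
\end{equation}
Since $d\le\Gamma/16$, the gradient of $f$ has norm at most $44\epsilon d^{3/2}\le L$ and Lipschitz constant at most $3872\,\epsilon d^3\le N$. So Assumption~\ref{as:grad} holds.

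\begin{lemma}\label{lem:min}
We have $f^*\le-\epsilon$. The minimizer of $f$ on $\X$ is unique and equals $\sum_lb_lv_l$, where the coefficients do not depend on $V$ and satisfy $b_l\ge1/(3\sqrt d)$.
\end{lemma}

\begin{proof}
Let $\bar v=d^{-1/2}\sum_lv_l$. For $t\ge0$ we have $\Wall_d(t\bar v)\le\gamma+\tau t\sqrt d$, and hence
\[
\Phi_d(t\bar v)\le F_d(t\bar v)\le\tfrac14(1-3t)\,d^{-3/2}.
\]
Taking $t=1$ gives $f^*\le-\epsilon$. Letting $t\to\infty$ shows that the convex function $f$ has no local minimum on $\RR^D$. Its minimizers on $\X$ therefore form a convex subset of the unit sphere, which is a single point.

For every orthogonal matrix $O$, uniqueness gives $x^*(OV)=Ox^*(V)$. Taking $O$ to be the reflection in the span of $V$ shows that $x^*$ lies in this span. Taking general $O$ shows that its coefficients do not depend on $V$.

Let $y=y_d(x^*)$. By Eq.~\eqref{eq:prox}, for every $l$,
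\[
-\ip{v_l}y/d\le F_d(y)\le\Phi_d(x^*)\le-\tfrac12d^{-3/2}.
\]
So $b_l\ge1/(2\sqrt d)-\gamma\ge1/(3\sqrt d)$.
\end{proof}

We say that a point $x$ \emph{exposes} $v_i$ if $\ip{v_i}x>0$ and $\|\Pi_ix\|\le\frac1{10}\ip{v_i}x$. This depends only on $x$ and $v_1,\ldots,v_i$, and it implies
\begin{equation}\label{eq:expose}
\Big\|\frac{\Pi_{i-1}x}{\|\Pi_{i-1}x\|}-v_i\Big\|\le\frac1{10}.
\end{equation}
We will show that a protocol has to expose $v_i$ before it can learn about the later vectors.

The minimizer $a(y)$ in the definition of $\Wall_i(y)$ is unique and continuous in $y$, because $H$ is strictly convex and coercive. Define
\[
\chi_i(x)=\nabla H\Big(y-\sum_{l\le i}a_l(y)v_l\Big)\quad\text{at }y=y_i(x).
\]
This vector has norm at most one and depends only on $x$ and $v_1,\ldots,v_i$. Call $x$ \emph{$i$-typical} if $|\ip{v_j}{\chi_i(x)}|<\tau$ for all $j>i$.

\begin{lemma}\label{lem:local}
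Let $i<d$. Suppose that $x$ is $i$-typical and does not expose $v_i$. Then $\Phi_d=\Phi_i$ in a neighborhood of $x$, and $\Phi_d(x)>0$.
\end{lemma}

\begin{proof}
Let $y=y_i(x)$ and $w=\Wall_i(y)$. Extend $a(y)$ by zeros to a vector in $\RR^d$. It satisfies the optimality conditions for $\Wall_d(y)$ in the first $i$ coordinates. In a coordinate $j>i$ the condition is $|\ip{v_j}{\chi_i(x)}|\le\tau$, which holds strictly. By continuity, $\Wall_d=\Wall_i$ near $y$.

Suppose that $\ip{v_i}y\ge21w$. Then Eqs.~\eqref{eq:walllow} and \eqref{eq:prox} give $\ip{v_i}x\ge20w$ and $\|\Pi_ix\|\le2w$, so $x$ exposes $v_i$. This is excluded, and hence $\ip{v_i}y<21w$.

For $j>i$ we have $|\ip{v_j}y|\le\|\Pi_iy\|\le w$. In the maximum that defines $F_d(y)$, term $i$ therefore exceeds term $j$ by
\[
22(j-i)w-\ip{v_i}y+\ip{v_j}y>22w-21w-w=0.
\]
So $F_d=F_i$ on an open neighborhood of $y$. For $x'$ near $x$, the point $y_i(x')$ lies in this neighborhood. It is then a local minimizer of the convex problem that defines $\Phi_d(x')$, and thus a global one. This proves $\Phi_d(x')=\Phi_i(x')$. Finally,
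\[
\Phi_d(x)\ge F_i(y)\ge\big(22w-\ip{v_i}y\big)/d>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:must}
Run any $\epsilon$-accurate protocol with at most $T$ queries on the instance in Eq.~\eqref{eq:hard}. With probability at least $1/2$, each of $v_1,\ldots,v_r$ is exposed by some query.
\end{lemma}

\begin{proof}
Fix the seed and define a simulated run. Let $i_t$ be the least index $i$ such that none of the first $t$ queries exposes $v_i$. If there is no such index $i\le r$, the simulation halts. Otherwise it answers query $t$ using $\Phi_{i_t}$ in place of $\Phi_d$.

The levels $i_t$ are nondecreasing. If two frames share their first $i$ vectors, their simulated runs agree as long as the level is at most $i$. So the event $\{i_t=i\}$, and the query $q_t$ on this event, are determined by $v_1,\ldots,v_i$. Given these vectors, each later $v_j$ is uniform on the unit sphere of a subspace of dimension $D-i\ge D/2$. By Lemma~\ref{lem:info}(c), the probability that query $t$ is answered and is not $i_t$-typical is at most $2d\,e^{-D\tau^2/4}$.

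The event that the simulation does not halt, and its output on this event, are determined by $v_1,\ldots,v_r$. The same bound therefore applies to the probability that there is an output that is not $(r+1)$-typical. By Eq.~\eqref{eq:expose} and Lemma~\ref{lem:info}(c) with $t=1/10$, the probability that there is an output that exposes $v_{r+1}$ is at most $e^{-D/400}$. By Eq.~\eqref{eq:regime}, all these bad events together have probability at most
\[
2d(T+1)e^{-D\tau^2/4}+e^{-D/400}\le1/6.
\]

Suppose that no bad event occurs. By definition $q_t$ does not expose $v_{i_t}$, so Lemma~\ref{lem:local} shows that every simulated answer is correct. The real run thus agrees with the simulation until it halts. If it halts, the real queries expose $v_1,\ldots,v_r$. If it does not, Lemma~\ref{lem:local} with $i=r+1$ gives $f(\hat x)>0\ge f^*+\epsilon$, and the protocol fails. Averaging over the seed, all $r$ vectors are exposed with probability at least $2/3-1/6$.
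\end{proof}

Knowing the minimizer is of little help in exposing these vectors.

\begin{lemma}\label{lem:rare}
For every $i\le r$ and every fixed $x\in\RR^D$,
\[
\Pr(x\text{ exposes }v_i\mid x^*,v_1,\ldots,v_{i-1})\le e^{-D/400}.
\]
\end{lemma}

\begin{proof}
Let $v'=\Pi_{i-1}x^*/\|\Pi_{i-1}x^*\|$. Write $v_i=\sqrt{1-\lambda^2}\,v'+\lambda v''$, where $\lambda>0$ and $v''$ is a unit vector orthogonal to $v'$. By Lemma~\ref{lem:min} and $d-i\ge d/2$,
\[
\lambda^2=\frac{\sum_{l>i}b_l^2}{\sum_{l\ge i}b_l^2}\ge\frac1{18},
\]
so $\lambda\ge1/5$. The vectors $v_1,\ldots,v_{i-1},v',v''$ are fixed orthonormal linear combinations of $V$. They therefore form a uniformly random frame. Conditioning on $(x^*,v_1,\ldots,v_{i-1})$ is the same as conditioning on $(v',v_1,\ldots,v_{i-1})$. It leaves $v''$ uniform on the unit sphere of a subspace of dimension $D-i$.

If $x$ exposes $v_i$, then by Eq.~\eqref{eq:expose} the unit vector $\Pi_{i-1}x/\|\Pi_{i-1}x\|$ has inner product at least $\lambda-1/10\ge1/10$ with $v''$. This unit vector is fixed by the conditioning. Lemma~\ref{lem:info}(c) gives the bound.
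\end{proof}

\begin{theorem}[Lower Bound]\label{th:lower}
Let $\X$ be the ball of radius $R$, let Eq.~\eqref{eq:regime} hold, and let $S\le T$. Under the prior in Eq.~\eqref{eq:hard}, every $\epsilon$-accurate protocol with at most $T$ queries satisfies
\[
\sum_{J=1}^SI(\mathbf f;Y_J\mid x^*)\ge\frac{Dr}{2000}\qquad\text{and}\qquad I(\mathbf f;Y\mid x^*)\ge\frac{Dr}{2000}.
\]
\end{theorem}

\begin{proof}
The instance is a function of $V$, and the views depend on $V$ only through the instance. Hence
\[
I(\mathbf f;Y_J\mid x^*)=I(V;Y_J\mid x^*)=\KL(\mathsf P\|\mathsf Q).
\]
Here $\mathsf P$ is the law of $(x^*,V,Y_J)$. Under $\mathsf Q$, the pairs $(x^*,V)$ and $(x^*,Y_J)$ have the same laws as under $\mathsf P$, but $V$ and $Y_J$ are independent given $x^*$.

Let $n_J$ be the number of indices $i\le r$ such that a state in $Y_J$ exposes $v_i$. The tuple $(Y_J,x^*,v_1,\ldots,v_{i-1})$ determines which of $v_1,\ldots,v_{i-1}$ are exposed. Under $\mathsf Q$, and given this tuple, Lemma~\ref{lem:rare} shows that $v_i$ is exposed with probability at most $Te^{-D/400}$. Therefore
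\[
\EE_{\mathsf Q}\,e^{Dn_J/800}\le\big(1+Te^{-D/800}\big)^r.
\]
By Lemma~\ref{lem:info}(b),
\[
I(\mathbf f;Y_J\mid x^*)\ge\frac D{800}\,\EE_{\mathsf P}n_J-rTe^{-D/800}.
\]
Lemma~\ref{lem:must} gives $\sum_J\EE n_J\ge r/2$. Eq.~\eqref{eq:regime} gives $T^2\le e^{D/800}$ and $D\ge8000$. Summing over $J$, we obtain at least $Dr/1600-r\ge Dr/2000$. The bound for $Y$ follows by treating all servers as one.
\end{proof}

\begin{remark}
The leakage can be exploited by a simple test that does not depend on the protocol. Given $Y$ and a candidate frame, accept if each of its first $r$ vectors is exposed by some state. By Lemma~\ref{lem:must}, the true frame passes with probability at least $1/2$. By Lemma~\ref{lem:rare}, a frame drawn independently among those with the \emph{same minimizer} passes with probability at most $(Te^{-D/400})^r\le e^{-Dr/800}$. The test runs in time polynomial in $D$ and $T$.
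\end{remark}

\subsection{Minimum Leakage}

We can now answer Problem~\ref{prob} in high dimension.

\begin{theorem}\label{th:main}
There is an absolute constant $c_1$ with the following property. Let $\X$ be the ball of radius $R$, let $\Gamma\ge c_1$, and let
\[
c_1\log(2D)\log(3DLR/\epsilon)\le\log T\le\frac D{c_1\Gamma^4}.
\]
Then
\[
\mathcal L(\epsilon,T)=\Theta\Big(D\cdot\min\big\{(LR/\epsilon)^{2/3},\,(NR^2/\epsilon)^{1/3}\big\}\Big).
\]
\end{theorem}

\begin{proof}
For the upper bound, use the public mode with $\rho=1/4$ and $\delta=1/3$. By Theorem~\ref{th:acc} it is $\epsilon$-accurate and makes at most $T$ queries. By Theorem~\ref{th:upper} its leakage is $O(D\Gamma)$.

For the lower bound, take $r=\lfloor\Gamma/64\rfloor$. The lower bound on $T$ gives $T\ge2r$, and the upper bound on $T$ then gives Eq.~\eqref{eq:regime}. Apply Theorem~\ref{th:lower} with all servers treated as one.
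\end{proof}

\begin{remark}
Polynomially many queries come close to this bound. For any fixed $a>0$, the public mode with $\rho=D^{-a/2}/4$ makes $\Lambda^{O(1+1/a)}$ queries and leaks $O(D^{1+a}\Gamma)$. The split mode makes $\Lambda^{O(1)}$ queries and leaks $O(D\Gamma)$ to each of $S=O(\log\Lambda)$ servers. In high dimension this is optimal up to the factor $S$, since Theorem~\ref{th:lower} shows that some server learns $\Omega(D\Gamma/S)$.
\end{remark}

\begin{remark}
Some upper limit on $T$ is necessary. A protocol can query a fixed $(\epsilon/L)$-net of $\X$, which needs at most $(1+2LR/\epsilon)^D$ points, and output the best point. Its states reveal nothing. The same net shows that publishing the output of any protocol, after rounding, adds at most $\epsilon$ to the error and $D\log(1+2LR/\epsilon)$ to the leakage.
\end{remark}

\section{Discussion}\label{sec:disc}

The results give both a limit and a use for the approach of Gade and Vaidya. As long as gradients are evaluated at states that servers can read, obfuscating the gradients cannot bring the leakage below order $D\Gamma$. Dividing the states among servers does not reduce the sum of what they learn below this order. On the other hand, signed weights that sum to one let a protocol take gradients at a point that it never opens, and this is how Algorithm~\ref{alg} reaches the limit.

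The two bounds depend on the model in different ways. The upper bound relies on sealed computation with real numbers, and we have not analyzed a finite-precision implementation. Its query count is far too large for practical use. The lower bound relies on Assumption~\ref{as:open}. By Lemma~\ref{lem:local} it extends to any oracle that depends only on the objective near the query. It does not cover clients that take local steps at points no server sees, or that evaluate gradients on encrypted states. It is a worst-case statement about the aggregate objective, so it does not conflict with differential privacy for individual records.

Two questions remain. The first is whether leakage $O(D\Gamma)$ is possible with polynomially many queries when all states are public. The second concerns high accuracy, where $\Gamma$ exceeds $D^{1/4}$. There Theorem~\ref{th:lower} gives $\Omega(D^{5/4}/\log^{1/4}D)$ for protocols with $D^{O(1)}$ queries, and we do not know the correct order.

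\end{document}
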